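# Hebbian learning with a slight excess of unlearning recovers any prior in a weakly driven, noisy ring attractor

Claude

*Autonomous unpublished manuscript*

Verstynen and Sabes proposed that Hebbian plasticity turns an attractor network into an adaptive Bayesian estimator, but left the learning dynamics unsolved. Here we determine their long-run behavior in a noisy ring version of that network. We assume that the input, the learned weights and the internal noise are weak, that the activity bump has time to equilibrate, and that the input is calibrated as a log-likelihood. Each trial produces a Hebbian update, and each blank interval produces an opposite update $\lambda$ times as large. In the limiting model, with suitably decreasing learning rates, there is a sharp threshold at $\lambda=1$. Above it, learning converges from all initial symmetric weights to a unique prior. If $\lambda$ decreases slowly to one, the responses converge, on average over trials, to the exact posterior. This holds for every prior, tuning width and input gain, although the network sees only noisy inputs. Below the threshold the learned prior collapses to a point with positive probability, and under the original Hebbian rule it collapses almost surely. Finally, with weight decay and a reset to the attractor before each period, the full network approximates the posterior to any prescribed accuracy in all sufficiently long blocks of trials, across arbitrary changes of prior.

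Human reaches are biased toward recent targets, and simulations of a line attractor with Hebbian learning reproduce these biases (Verstynen and Sabes, 2011a). A companion note analyzed the effect of one trial, or of a batch of noise-free trials, on the steady state (Verstynen and Sabes, 2011b). It called two problems intractable: solving the learning dynamics, and showing explicitly that the network performs Bayesian inference. The difficulty is feedback. The network learns from its own responses, which are already biased by what it has learned, corrupted by sensory noise and blurred by its tuning curves.

We show that all three distortions can be removed together. The proof uses the symmetry of the attractor. Since all locations are equivalent, an excess of unlearning acts as a logarithmic barrier that stops the network from abandoning any location. The averaged learning rule then ascends a function of the weights that need not be concave, but whose gradient is small only near a single prior. We first describe the network and the rule, then state the results, and then give the proofs.

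*Network dynamics and the ring of steady states.* Neurons are indexed by $c$ on the circle. Integrals over the circle use the uniform probability measure, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the $L^2$ inner product and norm, for both patterns and kernels. The network is

$$dU=\big[-U+(W_0+2\gamma J)X+\gamma I\big]\,dt+\sqrt\gamma\,dB,\qquad X=\frac{U^2}{\max(\|U\|^2,1/2)}. \tag{1}$$

Here $J(c,c')$ is a bounded symmetric kernel of learned weights, $I$ is a persistent input, and $\gamma>0$ is small. The noise $B$ is an $L^2$-valued Wiener process whose law is invariant under rotations and reflections. The floor in the denominator is inactive near the attractor.

For a tuning width $w>0$, let $\vartheta_k=\sum_{j\in\mathbb Z}e^{-2w^2(j-k/2)^2}$, which depends only on the parity of $k$. Define

$$W_0(c-c')=\sum_{k\in\mathbb Z}\frac{\vartheta_0}{\vartheta_k}e^{-w^2k^2/2}e^{ik(c-c')},\qquad U_z(c)=\sum_{k\in\mathbb Z}e^{-w^2k^2}e^{ik(c-z)}. \tag{2}$$

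The bump $U_z>0$ is the Gaussian bump of Wu and Amari (2005), wrapped around the circle. The kernel is their wrapped Gaussian, apart from the factor $\vartheta_0/\vartheta_1=1+O(e^{-\pi^2/2w^2})$ on odd harmonics. Write $X_z=U_z^2/\|U_z\|^2$.

**Lemma 1.** *Let $\gamma=0$. For every $w>0$, each $U_z$ is a steady state. The linearization there has a simple zero eigenvalue, with right eigenvector $\partial_zU_z$ and left eigenvector $\partial_zX_z$. The rest of its spectrum is negative and bounded away from zero.*

*Proof.* Take $z=0$. Convolving Fourier coefficients gives $\|U_0\|^2=\vartheta_0$ and $\widehat X_0(k)=e^{-w^2k^2/2}\vartheta_k/\vartheta_0$, so $W_0X_0=U_0$. The linearization is

$$\mathcal Av=-v+2Pv-2U_0\langle U_0,v\rangle/\vartheta_0,\qquad Pv=W_0(U_0v)/\vartheta_0 .$$

The operator $P$ is self-adjoint and positive definite for the inner product weighted by $U_0$. Summing over even and odd $k$ separately gives

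$$\operatorname{tr}P=\sum_k e^{-w^2k^2/2}/\vartheta_k=2 .$$

We have $PU_0=U_0$ and $PU_0'=U_0'/2$. The infinitely many remaining eigenvalues are positive and sum to $1/2$, so the largest is less than $1/2$. Now $\mathcal AU_0=-U_0$, and modulo $U_0$ the operator $\mathcal A$ equals $2P-1$. This gives the spectrum. Substitution shows that $U_0'$ is a right null vector and $U_0U_0'\propto X_0'$ is a left null vector. ∎

Let $s_0=\langle X_0',U_0'\rangle>0$. We scale the noise so that $\operatorname{Var}\langle X_0',B(1)\rangle=2s_0$. Define

$$\phi_z=X_z\otimes X_z,\qquad V_J(z)=\langle J,\phi_z\rangle,\qquad \pi_J(dz)\propto e^{V_J(z)}dz .$$

For any probability measure $\pi$ on the circle, put

$$L_I(z)=e^{\langle I,X_z\rangle},\qquad \pi^I(dz)=\frac{L_I(z)\,\pi(dz)}{\int L_I\,d\pi}. \tag{3}$$

**Lemma 2.** *For any $R,\eta>0$ there are $S,\gamma_0>0$ with the following property. Suppose that $0<\gamma\le\gamma_0$, $\sup|J|\le R$ and $\|I\|\le R$, and that Equation 1 starts at any of the bumps. Then $U(S/\gamma)$ can be coupled with a sample $z\sim\pi_J^I$ so that $\Pr(\|U(S/\gamma)-U_z\|>\eta)\le\eta$.*

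The proof is given later. Thus $\pi_J$ is the network's implicit prior: the bump samples $\pi_J$ without input and $\pi_J^I$ with input.

*Inputs, learning and unlearning.* On each trial an unseen target $z$ is drawn independently from a prior $p$, which may be any probability measure. Afferent spikes occur at preferred directions $\theta_1,\dots,\theta_N$ that form a Poisson process of intensity $Af(\theta-z)$, where $A>0$ is the gain. Each spike contributes a fixed profile $g\in L^2$. We assume

$$I(c)=\sum_{j=1}^N g(c-\theta_j),\qquad \log f(\theta-z)=\langle g(\cdot-\theta),X_z\rangle, \tag{4}$$

and that $f$ has no period shorter than the circle. A Gaussian profile $g\propto U_0$ qualifies, as does a cosine profile, which gives von Mises tuning. The total intensity does not depend on $z$, so $L_I$ is the likelihood and $p^I$ is the true posterior. Equation 4 and the scaling of the noise are our calibration assumptions. Neither involves $p$.

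Round $n$ consists of a trial and a blank period with $I=0$. Both use the weights $J_n$, start at a bump of arbitrary location, and last for time $S/\gamma$. Let $X^+$ and $X^-$ be the respective final activities, capped at $b=2\max X_0$. The learning rule is

$$J_{n+1}=(1-\alpha\beta_n)J_n+\beta_n\big(X^+\otimes X^+-\lambda\,X^-\otimes X^-\big). \tag{5}$$

Apart from the cap, the rule of Verstynen and Sabes (2011b, Equation 5) is the case $\alpha=\lambda=0$ with constant $\beta_n$.

Lemma 2 leads to the following *limiting model*, in which we omit the decay $\alpha$ and write $\pi_n=\pi_{J_n}$:

$$J_{n+1}=J_n+\beta_n\big(\phi_{z_n^+}-\lambda\phi_{z_n^-}\big),\qquad z_n^+\sim\pi_n^{I_n},\quad z_n^-\sim\pi_n . \tag{6}$$

The limit retains the feedback in full, because the learned weights and the input are of the same order.

*The network after learning.* Let $d$ be the Wasserstein-1 distance on the circle, which metrizes weak convergence. Let $E_I$ average over the inputs generated by $p$, and define

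$$D(\pi)=E_I\log\frac{\int L_I\,dp}{\int L_I\,d\pi},\qquad r_\pi(z)=E_I\frac{L_I(z)}{\int L_I\,d\pi}. \tag{7}$$

Then $D(\pi)\ge0$ is the Kullback–Leibler divergence between the true distribution of spike patterns and the one predicted by $\pi$. The measure $r_\pi\pi=E_I\pi^I$ is the distribution of evoked responses.

**Theorem 1.** *Consider the limiting model with any width $w$, gain $A$, prior $p$ and bounded symmetric $J_1$. Let $\beta_n=\beta n^{-a}$, where $\beta>0$.*

*(i) If $\lambda>1$ and $1/2<a<1$, then almost surely $\pi_n$ converges weakly to the unique probability measure $\pi_\lambda$ satisfying*

$$\lambda\pi=r_\pi\pi+(\lambda-1)\,dz. \tag{8}$$

*Moreover $D(\pi_\lambda)\le\log\lambda$, and $\sup_p d(\pi_\lambda,p)\to0$ as $\lambda\downarrow1$.*

*(ii) If round $n$ uses $\lambda_n=1+1/\log(n+2)$, and $1/2<a<1$, then almost surely*

$$\frac1n\sum_{j\le n}D(\pi_j)=O\Big(\frac1{\log n}\Big),\qquad \frac1n\sum_{j\le n}d(\pi_j^I,p^I)\to0\quad\text{for every input }I. \tag{9}$$

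*(iii) If $0\le\lambda<1$ and $0\le a<1$, then for every open arc there is positive probability that $\pi_n$ converges to a point mass in that arc.*

*(iv) If $\lambda=0$ and $a=0$, then almost surely there are points $\hat z_n$ such that $d(\pi_n^I,\delta_{\hat z_n})\to0$ for every input $I$.*

Part (ii) applies to test inputs of every gain, and to priors that are multimodal, singular or much narrower than the tuning curves. Part (iv) says that under the original rule the response eventually ignores the input.

The second theorem concerns the network itself, with no limit taken. The prior on round $n$ is now $p_n$, where $(p_n)$ is any deterministic sequence. Let $\rho_n$ be the distribution of the population-vector direction $\arg\int e^{ic}X(c)\,dc$ at the end of trial $n$, given $I_n$ and the past.

**Theorem 2.** *Fix $w$, $g$, $A$, the law of $B$, and $\varepsilon>0$. There are constants $\lambda>1$, $\alpha,\beta,\gamma,S>0$ and $T_0$, independent of the priors, such that Equations 1 and 5 with $J_1=0$ and $\beta_n=\beta$ satisfy*

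$$\frac1T\sum_{n=m+1}^{m+T}E\,d(\rho_n,p^{I_n})\le\varepsilon \tag{10}$$

*whenever $T\ge T_0$ and $p_{m+1}=\dots=p_{m+T}=p$.*

A single network therefore adapts to every context, in a time that does not depend on its age or its history.

*Analysis of learning above the threshold.* Below, $C$ and $c$ denote positive constants that may depend on the fixed model parameters, but not on $p$, $\pi$ or $n$. We use the theorem of Robbins and Siegmund (1971) in the following form. If $Z_n,b_n\ge0$ are adapted and $E[Z_{n+1}\mid\text{past}]\le Z_n-b_n+c_n$ for a deterministic summable sequence $c_n\ge0$, then almost surely $Z_n$ converges and $\sum b_n<\infty$.

**Lemma 3.** *The functions $r_\pi$ are positive and bounded in $C^4$ uniformly in $p$ and $\pi$, and $\pi\mapsto r_\pi$ is continuous into the supremum norm. For every $\epsilon>0$ there is $C_\epsilon$ such that*

$$D(\pi)\le\log\max r_\pi,\qquad d(\pi,p)\le\epsilon+C_\epsilon D(\pi),\qquad d(\pi^I,p^I)\le e^{C(1+\|I\|)}d(\pi,p). \tag{11}$$

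*Proof.* The function $\log L_I$ and its first four derivatives are bounded by $C\|I\|\le CN$. The count $N$ is Poisson with a mean independent of $p$, so it has all exponential moments. This gives the bounds on $r_\pi$. By dominated convergence it also gives the continuity of $r_\pi$, and the joint continuity of $D$ in $(p,\pi)$. Testing Equation 3 against Lipschitz functions gives the third inequality. Jensen's inequality gives $D(\pi)\le\log\int r_\pi\,dp$, and hence the first.

If $D(\pi)=0$, then $\pi$ and $p$ generate the same distribution of spikes. By continuity they give the same integral to every finite product $\prod_jf(\theta_j-z)$. These products span an algebra that contains the constants and separates points, so $\pi=p$ by the Stone–Weierstrass theorem. Thus $D$ has a positive minimum on the compact set of pairs with $d(\pi,p)\ge\epsilon$, which gives the second inequality. ∎

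Let $K(z-z')=\langle\phi_z,\phi_{z'}\rangle=\langle X_z,X_{z'}\rangle^2$. Its Fourier coefficients satisfy

$$\widehat K(k)=\sum_j\widehat X_0(j)^2\widehat X_0(k-j)^2\ge\widehat X_0(k)^2\ge c\,e^{-w^2k^2}.$$

In particular, $K$ has a unique maximum at $0$, and $K''(0)<0$. For every finite signed measure $\nu$,

$$\Big\|\int\phi_z\,\nu(dz)\Big\|^2=\sum_k\widehat K(k)|\widehat\nu(k)|^2\ge c\sum_ke^{-w^2k^2}|\widehat\nu(k)|^2. \tag{12}$$

Put $\delta=\lambda-1>0$, and identify $\pi_J$ with its density. Define

$$\mathcal L(J)=-D(\pi_J)+\delta\int\log\pi_J(z)\,dz. \tag{13}$$

Both terms are nonpositive. Writing $\pi=\pi_J$, differentiation gives

$$G(J):=\nabla\mathcal L(J)=\int\phi_z\,\nu_\pi(dz),\qquad \nu_\pi=(r_\pi-\lambda)\pi+\delta\,dz. \tag{14}$$

The Hessian is $E_I\operatorname{Cov}_{\pi^I}(\phi)-\lambda\operatorname{Cov}_\pi(\phi)$, so $G$ is globally Lipschitz.

The mean update direction in Equation 6 is $G-\delta\bar\phi$, where $\bar\phi=\int\phi_z\,dz$. Here the symmetry enters. Since $\langle\bar\phi,\phi_z\rangle$ does not depend on $z$, adding a multiple of $\bar\phi$ to $J$ leaves $\pi_J$ unchanged. Also $\nu_\pi$ has total mass zero, so $G\perp\bar\phi$. Let $\Pi$ be the projection orthogonal to $\bar\phi$. Then $\mathcal L$ depends only on $\Pi J$, and $\Pi J_n$ follows stochastic gradient ascent on $\mathcal L$. With $G_n=G(J_n)$, Taylor's formula gives

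$$E[\mathcal L(J_{n+1})\mid\text{past}]\ge\mathcal L(J_n)+\beta_n\|G_n\|^2-C\beta_n^2. \tag{15}$$

The weights may diverge, and for some priors they must. We therefore need a criterion that holds uniformly over all weights.

**Lemma 4.** *For every $J$, every $0<\delta\le1$ and every integer $M\ge1$,*

$$D(\pi_J)\le\delta+\frac C{M^2}+\frac1\delta\Big(\frac C{M^5}+e^{CM^2}\|G(J)\|\Big), \tag{16}$$

*where $C$ is independent of $J$, $\delta$ and $M$.*

*Proof.* Write $\pi=\pi_J$ and $r=r_\pi$, and rotate coordinates so that $r$ is maximal at $0$. Let $s$ be the Fourier partial sum of $r-\lambda$ of degree $M$. By Lemma 3, $\sup|s-(r-\lambda)|\le CM^{-3}$.

Let $\psi(z)\propto(\sin(Mz/2)/\sin(z/2))^4$ be the Jackson kernel with integral one. It is nonnegative, has degree at most $2M$, and satisfies $\sup\psi\le CM$ and $\int z^2\psi\,dz\le CM^{-2}$. Since $r(z)\ge r(0)-Cz^2$ and $xy\ge-(x-y)^2/4$,

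$$\begin{aligned}\int s\psi\,d\nu_\pi&=\delta\int s\psi\,dz+\int s\,(r-\lambda)\,\psi\,d\pi\\&\ge\delta\big(\max r-\lambda-CM^{-2}\big)-CM^{-5}.\end{aligned}$$

The polynomial $s\psi$ has degree at most $3M$ and norm at most $CM$. By Equation 12 and the Cauchy–Schwarz inequality, the left side is at most $e^{CM^2}\|G(J)\|$. Rearranging and using $D(\pi)\le\max r-1$ proves the lemma. ∎

*Proof of Theorem 1(i).* Equation 15 and the Robbins–Siegmund theorem give $\sum\beta_n\|G_n\|^2<\infty$ almost surely. Since $\sum\beta_n=\infty$, we have $\liminf\|G_n\|=0$. The martingale $Y_n=\Pi J_n-\sum_{j<n}\beta_jG_j$ is bounded in mean square, so it converges almost surely.

Suppose that $\limsup\|G_n\|>2\epsilon>0$. Then there are arbitrarily late $m<n$ with $\|G_m\|\ge2\epsilon$, $\|G_n\|<\epsilon$, and $\|G_j\|\ge\epsilon$ for $m\le j<n$. The Lipschitz bound gives

$$\epsilon\le C\Big(\|Y_n-Y_m\|+\epsilon^{-1}\sum_{j\ge m}\beta_j\|G_j\|^2\Big).$$

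The right side tends to zero, which is a contradiction. Hence $G_n\to0$.

Let $\pi$ be a weak limit point of $(\pi_n)$. Lemma 3 and Equation 12 give $\nu_\pi=0$, which is Equation 8. Any solution of that equation satisfies $(\lambda-r_\pi)\pi=\delta\,dz$. It follows that $r_\pi\le\lambda$, that the set $\{r_\pi=\lambda\}$ is Lebesgue null, and that off this set $\pi$ has density $\delta/(\lambda-r_\pi)$. Since $r_\pi$ is Lipschitz, this density is integrable only if the set is empty.

Thus $\pi$ has a positive continuous density with $r_\pi+\delta/\pi=\lambda$. This makes it a critical point of $-D(\pi)+\delta\int\log\pi$ among such probability densities. That functional is strictly concave in $\pi$, so the solution is unique, and the whole sequence converges. The remaining claims follow from $r_\pi\le\lambda$ and Equation 11. ∎

*Proof of Theorem 1(ii).* Use $\delta_n=\lambda_n-1$ in Equations 13–14 on round $n$. Decreasing $\delta$ can only increase $\mathcal L$, so Equation 15 still holds, and $\sum\beta_n\|G_n\|^2<\infty$ almost surely. By the Cauchy–Schwarz inequality,

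$$\frac1n\sum_{j\le n}\|G_j\|=O\big(n^{-(1-a)/2}\big).$$

Apply Lemma 4 for each $j\le n$, with $M=\lfloor c\sqrt{\log n}\rfloor$ and $c$ small enough that $e^{CM^2}\le n^{(1-a)/4}$. After averaging, each term of Equation 16 is $O(1/\log n)$. Equation 11 then gives the second claim, for all $I$ on the same event. ∎

*Analysis of learning below the threshold.* Write $V_n=V_{J_n}$ and $t_n=\sum_{j<n}\beta_j$. Equation 6 gives

$$V_n(z)=V_1(z)+\sum_{j<n}\beta_j\big[K(z-z_j^+)-\lambda K(z-z_j^-)\big].$$

Given the past, $z_n^+$ has distribution $r_{\pi_n}\pi_n\le C\pi_n$. We also use the following bound, obtained by integrating near a maximum of $V$:

$$\max V-\log\big(C(1+\sup|V'|)\big)\le\log\int e^{V}dz\le\max V. \tag{17}$$

*Proof of Theorem 1(iii).* Center the arc at $0$, and let $[-\ell,\ell]$ lie inside it. If all earlier samples lie in $[-\ell,\ell]$, then $V_n/t_n$ is within $C(\ell+1/t_n)$ of $(1-\lambda)K$ in $C^2$. Fix $\ell$ small and take $n$ large. Then $V_n$ has a unique maximum $y_n$, lying in a fixed interval on which $V_n''\le-ct_n$, and

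$$V_n(z)\le V_n(y_n)-ct_n|z-y_n|^2\quad\text{for all }z.$$

By Equation 17, both new samples are within $t_n^{-1/4}$ of $y_n$, except with conditional probability $Ct_ne^{-c\sqrt{t_n}}$. In that case $|V_{n+1}'(y_n)|\le C\beta_nt_n^{-1/4}$. If the new samples also lie in $[-\ell,\ell]$, it follows that

$$|y_{n+1}-y_n|\le C\beta_nt_n^{-5/4}.$$

Both the exceptional probabilities and these displacement bounds are summable. Choose $n_0$ so large that their tails from $n_0$ are below $1/2$ and $\ell/3$ respectively, and that $t_{n_0}^{-1/4}\le\ell/3$. All sampling densities are positive. Enlarging $n_0$ if necessary, there is therefore positive probability that the samples before round $n_0$ lie in $[-\ell,\ell]$ and are so close to $0$ that $|y_{n_0}|\le\ell/3$.

Given this event, with probability at least $1/2$ no exception ever occurs. By induction all samples then stay in $[-\ell,\ell]$, the maxima $y_n$ converge, and $\pi_n$ concentrates at their limit. ∎

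*Proof of Theorem 1(iv).* For $n\ge2$, let $\mu_n$ be the mean of $\phi_{z_j^+}$ over $j<n$, so that $V_n(z)=V_1(z)+t_n\langle\phi_z,\mu_n\rangle$. Let $u_n=\max_z\langle\phi_z,\mu_n\rangle$, attained at $\hat z_n$. Then $\|\mu_n\|^2\le u_n\le K(0)$. Set

$$F_n=E_I\log\int e^{V_n}L_I\,dz,\qquad h(\pi)=\int\phi_z\,r_\pi(z)\,\pi(dz).$$

Equation 17 gives $F_n/t_n=u_n+O(\log n/n)$. Since $\int V_n\,d\pi_n\ge\log\int e^{V_n}dz$, it also shows that $\max V_n-V_n$ has mean $O(\log n)$ under $\pi_n$, and hence under $r_{\pi_n}\pi_n$. Therefore

$$\|h(\pi_n)\|^2\ge2\langle h(\pi_n),\mu_n\rangle-\|\mu_n\|^2\ge u_n-O(\log n/n). \tag{18}$$

The conditional mean of $F_{n+1}-F_n$ is $\beta\big(\|h(\pi_n)\|^2+\Gamma(\pi_n)\big)$, where

$$\Gamma(\pi)=E_I\int\Big[\frac1\beta\log\int e^{\beta K(z-x)}\pi^I(dz)-\int K(z-x)\,\pi^I(dz)\Big]r_\pi(x)\,\pi(dx).$$

The function $\Gamma$ is continuous, and nonnegative by Jensen's inequality. If it vanishes, then $K(z-x)=K(0)$ for all $z,x$ in the support of $\pi$. In that case $\pi$ is a point mass and $\|h(\pi)\|^2=K(0)$. By compactness, for each $\epsilon>0$ the quantity

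$$Q(\pi,u)=\big(\|h(\pi)\|^2-u\big)_++\Gamma(\pi)$$

is bounded away from zero on $0\le u\le K(0)-\epsilon$. Equation 18 gives

$$E\Big[\frac{F_{n+1}}{t_{n+1}}-\frac{F_n}{t_n}\,\Big|\,\text{past}\Big]\ge\frac{Q(\pi_n,u_n)}n-\frac{C\log n}{n^2}.$$

Since $F_n/t_n$ is bounded, the Robbins–Siegmund theorem shows that $u_n$ converges and $\sum Q(\pi_n,u_n)/n<\infty$. The limit must therefore be $K(0)$. Hence

$$\|\mu_n-\phi_{\hat z_n}\|^2\le K(0)-u_n\to0,$$

so $V_n/t_n-K(\cdot-\hat z_n)\to0$ uniformly. Since $t_n\to\infty$ and each $\log L_I$ is bounded, $\pi_n^I$ concentrates at $\hat z_n$. ∎

*Analysis of the full network.* It remains to connect these calculations to Equation 1. The reduction follows the asymptotic-phase method of Katzenberger (1991).

*Proof of Lemma 2.* Let $F(U)=-U+W_0X$. This vector field is smooth in $L^2$ near the ring $\mathcal M=\{U_z\}$, because $W_0$ maps $L^1$ boundedly into $L^2$. Choose $\kappa>0$ smaller than the spectral gap in Lemma 1. For an initial state $U^0$ near $\mathcal M$, consider

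$$\dot v-F(U_z+v)=0,\qquad U_z+v(0)=U^0,$$

as equations for $z$ and a path $v$ with $\sup_te^{\kappa t}(\|v\|+\|\dot v\|)<\infty$. At $v=0$ their derivative is

$$(\zeta,v)\mapsto\big(\dot v-\mathcal Av,\ \zeta\,\partial_zU_z+v(0)\big).$$

This map is invertible: integrate the stable component forward from $0$, integrate the null component backward from infinity, and solve for $\zeta$. The implicit function theorem gives a smooth phase $z=\Phi(U^0)$ on a tube around $\mathcal M$, with bounded derivatives up to third order. It also gives $\|v(t)\|\le Ce^{-\kappa t}\operatorname{dist}(U^0,\mathcal M)$.

The phase is constant along unperturbed trajectories, so $\langle\nabla\Phi,F\rangle=0$. By Lemma 1, $\nabla\Phi(U_z)=\partial_zX_z/s_0$. The phase also commutes with rotations and reflections. On $\mathcal M$ its Itô correction is therefore independent of $z$ and odd under reflection, and so it vanishes.

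Fix a time $t_*$ in which the unperturbed flow halves the distance to $\mathcal M$, and divide $[0,S/\gamma]$ into intervals of that length. By Doob's inequality with eighth moments, the increments of $B$ within all these intervals are at most $\gamma^{-1/4}$, except with probability $O(\gamma)$. Gronwall's inequality on successive intervals then keeps $U$ within $O(\gamma^{1/4})$ of $\mathcal M$.

Stop the process if it leaves this smaller tube. Put $s=\gamma t$, $\widetilde B(s)=\sqrt\gamma B(s/\gamma)$ and $H=V_J+\log L_I$. Itô's formula and the symmetry of $J$ show that $\Phi(U)$ satisfies

$$dz=s_0^{-1}H'(z)\,ds+s_0^{-1}\langle\partial_zX_z,d\widetilde B\rangle, \tag{19}$$

up to errors $O(\gamma^{1/4})$ in the coefficients. These coefficients are Lipschitz. A mean-square Gronwall estimate therefore shows that $\Phi(U)$ converges in probability to the solution of Equation 19, uniformly over the allowed $J$, $I$ and initial bumps.

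The noise in Equation 19 has variance $2/s_0$ per unit time, so the stationary density is proportional to $e^H$, which is $\pi_J^I$. The drift is bounded in terms of $R$, so the transition density at time one has a uniform positive lower bound. Convergence to stationarity is thus uniform in total variation. Choosing first $S$ and then $\gamma_0$ proves the lemma. ∎

*Proof of Theorem 2.* Take $\delta,\alpha,\beta\le1$. The constants $C$ in this proof do not depend on these three parameters. Equation 5 gives $\sup|J_n|\le3b^2/\alpha$ for every history.

Given $\eta>0$, apply Lemma 2 with $R$ large enough to cover these weights and all but a small Poisson tail of the inputs. The capped activity and the population-vector direction are bounded, and continuous near $\mathcal M$. We can therefore choose $S$ and $\gamma$ so that, uniformly in the history and the prior,

$$\big\|E[X^+\otimes X^+-\lambda X^-\otimes X^-\mid\text{past}]-(G_n-\delta\bar\phi)\big\|\le\eta,\qquad E\,d(\rho_n,\pi_n^{I_n})\le\eta. \tag{20}$$

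Within a block with prior $p$, consider $\mathcal L(J)-\alpha\|\Pi J\|^2/2$. Its gradient $\widetilde G=G-\alpha\Pi J$ is $C$-Lipschitz. On the attainable weights, $\|\widetilde G\|\le C$ and the function itself is bounded by $C/\alpha$. As in Equation 15, its conditional mean increase per round is at least $\beta\|\widetilde G_n\|^2-C\beta(\eta+\beta)$. Summing over the block gives

$$\frac1T\sum_nE\|\widetilde G_n\|^2\le C\Big(\eta+\beta+\frac1{\alpha\beta T}\Big). \tag{21}$$

We next remove the decay term from the gradient. The measure $\nu_\pi$ has mass zero, and $\int\log\pi\,dz\le0\le\int\log\pi\,d\pi$. Together with Equation 17, these facts give

$$\langle G,\Pi J\rangle=\int\log\pi\,d\nu_\pi\le\int(\log\pi)\,r_\pi\,d\pi\le\log\sup\pi\le\log(C/\alpha).$$

Thus $x=\alpha\|\Pi J\|$ satisfies $x^2\le\alpha\log(C/\alpha)+x\|\widetilde G\|$, and so

$$\|G\|\le2\|\widetilde G\|+\sqrt{\alpha\log(C/\alpha)}. \tag{22}$$

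Now choose the parameters in the following order:

1. Take $\delta$ small and then $M$ large, so that the terms of Equation 16 not involving $G$ are small.
2. Take $\alpha$ so that $\delta^{-1}e^{CM^2}\sqrt{\alpha\log(C/\alpha)}$ is small.
3. Take $\beta$ and $\eta$ small and $T_0$ large, so that Equation 21 controls the remaining term.
4. Take $S$ and $\gamma$ so that Equation 20 holds.

This makes the block average of $E\,D(\pi_n)$ as small as we wish, uniformly in $p$ and $m$. The input $I_n$ is independent of $\pi_n$ and has uniformly bounded exponential moments. Equations 11 and 20 therefore give Equation 10. ∎

These results have limits. The positive statements need noise and unlearning, so they do not apply to the deterministic, purely Hebbian model. They also need the calibration of input to noise and long equilibration times. Convergence is in the weak topology, and the proved rate is only logarithmic, so we do not account for the speed of human adaptation. The critical case, with $\lambda$ fixed at exactly one, remains open.

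We end by comparing these results with earlier work. Wu and Amari (2005) and Verstynen and Sabes (2011b) obtained approximations in which accumulated learning has little effect on the activity that drives later learning. The two opposing terms in the latter paper correspond to $V_J'$ and $(\log L_I)'$ in Equation 19. Fung, Wong and Wu (2010) found the spectrum of the Gaussian bump on the line. Bump diffusion is well established (Burak and Fiete, 2012; Kilpatrick and Ermentrout, 2013), and Sale and Zhang (2024) interpreted it as posterior sampling. Bernacchia (2007) and Eissa and Kilpatrick (2023) studied how stimulus frequencies shape an attractor through plasticity. The collapse in Theorem 1 is related to localization in self-attracting diffusions (Benaïm, Ledoux and Raimond, 2002).

Unlearning goes back to Crick and Mitchison (1983) and Hopfield, Feinstein and Palmer (1983). At $\lambda=1$ our rule is the Boltzmann machine rule, which is known to ascend the likelihood (Ackley, Hinton and Sejnowski, 1985). With hidden variables, that fact does not guarantee reaching the maximum. Its equilibrium condition, that spontaneous activity matches average evoked activity, was examined experimentally by Berkes et al. (2011). Nessler et al. (2013) related spike-timing plasticity to expectation maximization in winner-take-all circuits. The function $r_\pi$ is the classical gradient function of a mixture likelihood (Lindsay, 1983). Using a logarithmic barrier to turn a small gradient into near-optimality is an idea from the analysis of tabular policy gradients (Agarwal et al., 2021). Here the barrier arises from the imbalance between learning and unlearning, and Lemma 4 makes it effective through tuning curves of fixed width. To our knowledge, this gives the first proof that a local rule, driven by an attractor network's own responses to noisy inputs, recovers an arbitrary prior.

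**References**

Ackley DH, Hinton GE, Sejnowski TJ (1985). A learning algorithm for Boltzmann machines. *Cognitive Science* 9.

Agarwal A, Kakade SM, Lee JD, Mahajan G (2021). On the theory of policy gradient methods: optimality, approximation, and distribution shift. *J. Mach. Learn. Res.* 22.

Benaïm M, Ledoux M, Raimond O (2002). Self-interacting diffusions. *Probab. Theory Relat. Fields* 122.

Berkes P, Orbán G, Lengyel M, Fiser J (2011). Spontaneous cortical activity reveals hallmarks of an optimal internal model of the environment. *Science* 331.

Bernacchia A (2007). Continuous or discrete attractors in neural circuits? A self-organized switch at maximal entropy. arXiv:0707.3511.

Burak Y, Fiete IR (2012). Fundamental limits on persistent activity in networks of noisy neurons. *PNAS* 109.

Crick F, Mitchison G (1983). The function of dream sleep. *Nature* 304.

Eissa TL, Kilpatrick ZP (2023). Learning efficient representations of environmental priors in working memory. *PLoS Comput. Biol.* 19.

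Fung CCA, Wong KYM, Wu S (2010). A moving bump in a continuous manifold. *Neural Comput.* 22.

Hopfield JJ, Feinstein DI, Palmer RG (1983). 'Unlearning' has a stabilizing effect in collective memories. *Nature* 304.

Katzenberger GS (1991). Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.* 19.

Kilpatrick ZP, Ermentrout B (2013). Wandering bumps in stochastic neural fields. *SIAM J. Appl. Dyn. Syst.* 12.

Lindsay BG (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11.

Nessler B, Pfeiffer M, Buesing L, Maass W (2013). Bayesian computation emerges in generic cortical microcircuits through spike-timing-dependent plasticity. *PLoS Comput. Biol.* 9.

Robbins H, Siegmund D (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, Academic Press.

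Sale E, Zhang W-H (2024). The Bayesian sampling in a canonical recurrent circuit with a diversity of inhibitory interneurons. *NeurIPS*.

Verstynen T, Sabes PN (2011a). How each movement changes the next: an experimental and theoretical study of fast adaptive priors in reaching. *J. Neurosci.* 31:10050–10059.

Verstynen T, Sabes PN (2011b). An analysis of the emergence of adaptive Bayesian priors from Hebbian learning in a simple attractor network model. arXiv, June 2011.

Wu S, Amari S (2005). Computing with continuous attractors: stability and online aspects. *Neural Comput.* 17.
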